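# Exceptional times of convex optimal syntheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frankowska (2005) associated with the Mayer problem a differential inclusion with convex right-hand side, and left open whether optimal trajectories satisfy it at every instant, in the contingent sense. We show that they need not, and we determine all possible sets of exceptional times for systems in $\mathbf R^n$ with convex compact velocity sets. For differentiable, locally Lipschitz dynamics these are the sets with at most $n$ points. For locally Lipschitz dynamics they are the sets whose $(n-1)$-th left derived set is empty or consists of the last point. We also obtain lower bounds for all convex feedback maps whose sample-and-hold limits are optimal. For such maps the best bound on the number of exceptional times is $n-1$ when the dynamics is differentiable and the value function is semiconcave. For Lipschitz dynamics, infinitely many exceptional times may be unavoidable already in the plane.

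**Keywords:** Mayer problem, optimal synthesis, contingent solution, superdifferential, derived set, sample-and-hold solution.

## 1. Introduction

This paper concerns feedback descriptions of optimal trajectories of the Mayer problem

$$\min\{\varphi(x(T)) \mid x \text{ solves (2)},\ x(t_0)=x_0\}, \tag{1}$$

$$x'(t)=f(x(t),u(t)),\quad u(t)\in U, \tag{2}$$

where $x(t)\in\mathbf R^n$, $\varphi$ is lower semicontinuous, $f$ is locally Lipschitz in $x$ with linear growth, and the sets $F(x)=f(x,U)$ are convex and compact. Denote by $V(t_0,x_0)$ the value of (1). One looks for a set-valued map $\Gamma$ such that the solutions of $x'\in\Gamma(t,x)$ are the optimal trajectories.

For locally Lipschitz $V$, Frankowska (1989b) obtained such a map from directional derivatives of $V$; see also Berkovitz (1989) and Cannarsa and Frankowska (1991). Its values are usually not convex. Frankowska (2005) then used the superdifferential $\partial_+V$ to define the convex-valued map

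$$G(t,x)=\{v\in F(x)\mid p_t+\langle p_x,v\rangle=0\ \text{ for all }(p_t,p_x)\in\partial_+V(t,x)\}. \tag{3}$$

If $f$ is differentiable in $x$ and $\varphi$ is continuous and everywhere superdifferentiable, a trajectory is optimal exactly when it satisfies $x'\in G(t,x)$ almost everywhere (Theorems 4.1 and 4.3 of that paper). A feedback, however, should prescribe the forward velocity at every instant, and this leads to the notion of contingent solution. Whether every optimal trajectory is a contingent solution for $G$ was left open there, after Theorem 4.5. A characterization by contingent solutions was obtained only for the nonconvex map $\hat G$, in which "for all" in (3) is replaced by "for some".

Our purpose is to answer this question and to measure what is lost by requiring convexity. Let $E(z)$ be the set of times at which some right contingent velocity of an optimal trajectory $z$ lies outside $G$.

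The answer is negative. For each $n\ge2$ we exhibit a linear system with quadratic cost, and an initial point, from which $x'\in G(t,x)$ has no contingent solution on $[0,T]$ at all (Theorem 4.2).

The failure can be described completely. When $f$ is differentiable in $x$, the sets $E(z)$ are exactly the sets with at most $n$ points (Theorem 3.1 and Proposition 4.1). When $f$ is only Lipschitz, they are exactly the sets with the following property: after the points isolated from the left have been deleted $n-1$ times in succession, nothing remains except possibly the largest point of the original set (Theorems 3.2 and 4.1). In particular $E(z)$ is always countable and nowhere dense, even if $V$ is discontinuous.

Finally, for $n\ge 2$ the difficulty does not come from the particular choice of $G$. In a polynomial example, no convex-valued map has exactly the optimal trajectories as its contingent solutions. In the same example, every convex-valued map whose sample-and-hold limits are optimal is violated at least $n-1$ times by some optimal trajectory (Theorem 5.2). A modification of $G$ attains $n-1$ whenever $f$ is differentiable and $V$ is semiconcave (Theorem 5.1). For a Lipschitz system in the plane, each such map is violated infinitely often (Theorem 5.3).

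The finite bound uses the backward propagation of supergradients along the adjoint equation, as in Subbotina (1989) and Cannarsa and Frankowska (1991). It also uses a count of dimensions similar to the one by which Mietton and Rizzi (2020) bound the number of branching times of a normal sub-Riemannian geodesic. For Lipschitz dynamics there is no linearized flow, and the dimension of the superdifferential may increase along $z$. We work instead with a sublinear function built from variations of $z$, in the spirit of Frankowska (1989a). The later sensitivity analysis of Cannarsa, Frankowska and Scarinci (2015) assumes that the boundary of $F(x)$ contains no segment. Optimal trajectories with a nonzero dual arc are then $C^1$ and have no exceptional times. Other notions of solution for optimal feedbacks are compared in Piccoli and Sussmann (2000) and Marigo and Piccoli (2002).

Section 2 fixes the notation. Upper bounds on $E(z)$ are proved in Section 3, and the examples for $G$ are built in Section 4. Section 5 deals with arbitrary convex syntheses.

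## 2. Preliminaries

Let $T>0$, let $U$ be a complete separable metric space and let $f:\mathbf R^n\times U\to\mathbf R^n$ be continuous. Our standing assumptions are

$$\left\{\begin{array}{ll}
i)& f(\cdot,u)\text{ is Lipschitz on bounded sets, uniformly in }u\in U,\\
ii)& \exists\,M>0\text{ such that }\|f(x,u)\|\le M(1+\|x\|)\text{ for all }x,u,\\
iii)& F(x):=f(x,U)\text{ is closed and convex for all }x,\\
iv)& \varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}\text{ is lower semicontinuous.}
\end{array}\right. \tag{4}$$

A *trajectory* is an absolutely continuous solution of (2) with a measurable control. By Filippov's selection theorem (see Aubin and Frankowska, 1990), this is the same as an absolutely continuous solution of $x'\in F(x)$. A trajectory $z$ on $[t_0,T]$ is *optimal* if $\varphi(z(T))=V(t_0,z(t_0))<\infty$. The function $V$ is nondecreasing along trajectories and constant along optimal ones.

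If $g(x)$ is finite, $\partial_+g(x)$ denotes the set of $p$ such that $g(y)\le g(x)+\langle p,y-x\rangle+o(\|y-x\|)$ as $y\to x$. Along an optimal $z$ we write $P(t)$ for the superdifferential of $V(t,\cdot)$ at $z(t)$. We set $r^+=\max(r,0)$ and $r^-=(-r)^+$.

For $t\in\,]t_0,T[$, let $D^+z(t)$ and $D^-z(t)$ be the sets of limit points, as $h\to0+$, of

$$\frac{z(t+h)-z(t)}h\qquad\text{and}\qquad\frac{z(t)-z(t-h)}h .$$

By (4), both are nonempty subsets of $F(z(t))$.

**DEFINITION 2.1** *A* convex feedback map *assigns to each $(t,x)\in\,]0,T[\,\times\mathbf R^n$ a convex, possibly empty, set $\Gamma(t,x)\subset F(x)$. A trajectory $z$ on $[t_0,T]$ is a* contingent solution *for $\Gamma$ if $D^+z(t)\cap\Gamma(t,z(t))\ne\emptyset$ for all $t\in\,]t_0,T[$. Its set of* exceptional times *is*

$$E_\Gamma(z)=\{t\in\,]t_0,T[\ \mid D^+z(t)\not\subset\Gamma(t,z(t))\},\qquad E(z):=E_G(z).$$

Frankowska (2005) only requires contingent solutions to be continuous, and shows in Proposition 4.2 that they are then Lipschitz, hence trajectories. Our upper bounds concern all right velocities, which is more than the contingent condition asks. The trajectories in our examples have right derivatives everywhere, so the contingent condition does fail at each of their exceptional times.

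**DEFINITION 2.2** *The* left derived sets *of $E\subset\mathbf R$ are $E^{(0)}=E$ and*

$$E^{(j+1)}=\{t\in E^{(j)}\mid E^{(j)}\cap\,]t-\varepsilon,t[\ \ne\emptyset\ \text{ for all }\varepsilon>0\}.$$

The points of $E^{(j)}\setminus E^{(j+1)}$ are right endpoints of pairwise disjoint open intervals that miss $E^{(j)}$. Hence each of these differences is countable and nowhere dense.

The first assertion below is essentially Proposition 3.1 of Frankowska (2005).

**PROPOSITION 2.1** *Assume (4). Let $z$ be optimal, $t\in\,]t_0,T[$ and $m^-\in D^-z(t)$. Then $m^-\in G(t,z(t))$. If $t\in E(z)$, then*

$$\exists\, m^+\in D^+z(t),\ \exists\,p\in P(t)\ \text{ with }\ \langle p,m^+-m^-\rangle\neq0. \tag{5}$$

*In particular, $z$ is not differentiable at any point of $E(z)$.*

*Proof.* Let $(p_t,p_x)\in\partial_+V(t,z(t))$. Since $V$ does not decrease along trajectories with constant control, $p_t+\langle p_x,v\rangle\ge0$ for all $v\in F(z(t))$. Along a sequence $h_i\to0+$ defining $m^-$,

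$$0=V(t-h_i,z(t-h_i))-V(t,z(t))\le-h_i\,(p_t+\langle p_x,m^-\rangle)+o(h_i).$$

So $p_t+\langle p_x,m^-\rangle=0$. As $p_x\in P(t)$, (5) follows. ■

**REMARK 2.1** Say that a $C^1$ function $W$ *touches* $V$ at a point if $W\ge V$ nearby, with equality at the point. Its gradient there belongs to $\partial_+V$. Thus $t\in E(z)$ whenever $z$ has a right derivative at $t$, $W$ touches $V$ at $(t,z(t))$, and the right derivative of $s\mapsto W(s,z(s))$ at $t$ is not zero.

We also use standard facts on locally semiconcave functions (Cannarsa and Sinestrari, 2004, Chapters 2 and 3). On an open set such a function $g$ is locally Lipschitz and has nonempty, locally bounded superdifferentials. On each compact convex subset,

$$g(y)-g(x)\le\langle p,y-x\rangle+\|y-x\|\,\omega(\|y-x\|)\quad\text{for all }p\in\partial_+g(x), \tag{6}$$

where $\omega$ is nondecreasing and $\omega(0+)=0$. Under (4), $V$ is locally Lipschitz if $\varphi$ is. It is locally semiconcave if $\varphi$ is and $\partial f/\partial x$ is continuous in $x$, uniformly in $u$ (Cannarsa and Frankowska, 1991).

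## 3. Exceptional times along optimal solutions

In this section we assume (4) and fix an optimal trajectory $z$ on $[t_0,T]$ with control $\bar u$. Let $\mathcal X$ be the set of functions

$$\xi(t)=\lambda\int_{t_0}^t\big(f(z(s),u(s))-z'(s)\big)\,ds,$$

where $\lambda\ge0$ and $u(\cdot)$ is a measurable control. Since $F$ has convex values, $\mathcal X$ is a convex cone.

**LEMMA 3.1** *There is $C\ge1$ with the following property. Given $\xi_1,\dots,\xi_N\in\mathcal X$, for all small $\theta\in\mathbf R_+^N$ there is a trajectory $x_\theta$ with $x_\theta(t_0)=z(t_0)$, depending continuously on $\theta$, such that for all $t\in[t_0,T]$*

$$\Big\|x_\theta(t)-z(t)-\sum_i\theta_i\xi_i(t)\Big\|\le C\sum_i\theta_i\int_{t_0}^t\|\xi_i(s)\|\,ds .$$

*Proof.* Let $\xi_i$ be given by $\lambda_i,u_i$. When $\sum\theta_i\lambda_i\le1$, let $x_\theta$ solve

$$x'=\Big(1-\sum_i\theta_i\lambda_i\Big)f(x,\bar u(t))+\sum_i\theta_i\lambda_if(x,u_i(t)),\qquad x(t_0)=z(t_0).$$

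It depends continuously on $\theta$ and is a trajectory by convexity. Let $c$ be a Lipschitz constant of all $f(\cdot,u)$ on a ball containing every trajectory issued from $(t_0,z(t_0))$. Put $\xi=\sum\theta_i\xi_i$ and $\Delta=x_\theta-z-\xi$. At $x=z(t)$ the right-hand side above equals $z'(t)+\xi'(t)$. Hence $\|\Delta'\|\le c\|\Delta\|+c\|\xi\|$, and Gronwall's lemma gives the estimate with $C=1+ce^{cT}$. ■

For $w\in\mathbf R^n$ define

$$\rho(t,w)=\inf_{\xi\in\mathcal X}\Big\{\|\xi(t)-w\|+\int_{t_0}^t\|\xi(s)\|\,ds\Big\}.$$

The function $\rho(t,\cdot)$ is sublinear and $0\le\rho(t,w)\le\|w\|$. It is therefore $1$-Lipschitz.

**LEMMA 3.2** *The function $\rho$ has the following properties.*

*a) If $s\le t$, then $\rho(t,w)\le\rho(s,w)+2(t-s)\|w\|$. Consequently the right limit $\rho(t+,w)$ exists, is sublinear in $w$, and does not exceed $\rho(t,w)$.*

*b) If $p\in P(t)$, then $\langle p,w\rangle\ge-C\|p\|\rho(t,w)$.*

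*c) If $t\in\,]t_0,T[$, $v\in F(z(t))$ and $m^\pm\in D^\pm z(t)$, then*

$$\rho(t,v-m^-)=0,\qquad\rho(t+,v-m^+)=0 .$$

*Proof.* a) Take $\xi\in\mathcal X$ and let $J=\|\xi(s)-w\|+\int_{t_0}^s\|\xi\|$. Replacing its control by $\bar u$ after time $s$ makes $\xi$ constant from then on. So $\rho(t,w)\le J+(t-s)(\|w\|+J)$. Now take the infimum over $\xi$.

b) Apply Lemma 3.1 to a single $\xi$. Since $V(t,x_\theta(t))\ge V(t_0,z(t_0))=V(t,z(t))$, we have $\langle p,x_\theta(t)-z(t)\rangle\ge-o(\theta)$. Therefore $\langle p,\xi(t)\rangle\ge-C\|p\|\int_{t_0}^t\|\xi\|$, which implies b).

c) Write $v=f(z(t),u)$ and let $h_i\to0+$ define $m^-$. Take $\lambda=1/h_i$ and the control equal to $u$ on $[t-h_i,t]$ and to $\bar u$ elsewhere. The resulting $\xi_i$ are uniformly bounded, vanish before $t-h_i$, and satisfy $\xi_i(t)\to v-m^-$. This proves the first equality. The same construction on $[t,t+h_i]$, with $h_i$ defining $m^+$, gives $\rho(t+h_i,v-m^+)\to0$. ■

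By b) and c), for every $t\in\,]t_0,T[$,

$$\langle p,m^-\rangle=\min_{v\in F(z(t))}\langle p,v\rangle\qquad\text{for all }p\in P(t),\ m^-\in D^-z(t). \tag{7}$$

**THEOREM 3.1** *Assume (4) and that $f$ is differentiable with respect to $x$. For every optimal trajectory $z$,*

$$\operatorname{card}E(z)\le n-\dim\operatorname{span}\partial_+\varphi(z(T))\le n,$$

*where $\operatorname{span}\emptyset=\{0\}$.*

*Proof.* Let $X'=\frac{\partial f}{\partial x}(z(t),\bar u(t))X$, $X(t_0)=\mathrm{Id}$, and set $K(t)=X(t)^\star P(t)$. For $t\le s$ let $\Phi$ be the flow of $x'=f(x,\bar u)$ from time $t$ to time $s$. By Gronwall's lemma and dominated convergence, $\Phi$ is differentiable at $z(t)$ with derivative $X(s)X(t)^{-1}$. Moreover $V(t,x)\le V(s,\Phi(x))$, with equality at $x=z(t)$. Hence

$$K(s)\subset K(t)\qquad\text{for }t_0\le t\le s\le T. \tag{8}$$

Let $t\in E(z)$, take $m^\pm$ as in (5) and put $w=X(t)^{-1}(m^+-m^-)$. Then $K(t)\not\subset w^\perp$. We claim that $K(s)\subset w^\perp$ for every $s>t$.

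Indeed, let $q\in K(s)$. By (8), $p(r):=(X(r)^\star)^{-1}q$ belongs to $P(r)$ for all $r\le s$. The function $\mu(r)=\min_{v\in F(z(r))}\langle p(r),v\rangle$ is continuous. By (7), $\langle p(t),m^-\rangle=\mu(t)$ and $\langle p(r),z'(r)\rangle=\mu(r)$ for almost all $r<s$. Averaging the last equality over intervals $[t,t+h_i]$ that define $m^+$, we get $\langle p(t),m^+\rangle=\mu(t)$. So $\langle q,w\rangle=0$.

Thus the nonincreasing function $d(t)=\dim\operatorname{span}K(t)$ satisfies $d(s)<d(t)$ whenever $t\in E(z)$ and $s>t$. It follows that $\operatorname{card}E(z)\le d(t_0)-d(T)$. Since $P(T)=\partial_+\varphi(z(T))$, the proof is complete. ■

**REMARK 3.1** If in addition $\partial_+\varphi(z(T))\ne\emptyset$ and $V(t_0,\cdot)$ is differentiable at $z(t_0)$, then $K$ is a constant singleton and $E(z)=\emptyset$. So for differentiable $f$ and locally semiconcave $\varphi$, the answer to Frankowska's question is positive for almost every initial state.

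**THEOREM 3.2** *Assume (4). For every optimal trajectory $z$, the set $E=E(z)$ satisfies*

$$E^{(n-1)}\ \text{ is empty or consists of the largest element of }E. \tag{9}$$

*In particular $E^{(n)}=\emptyset$, and $E$ is countable and nowhere dense.*

*Proof.* By sublinearity, the sets

$$L(t)=\{w\mid\rho(t,w)=\rho(t,-w)=0\},\qquad L(t+)=\{w\mid\rho(t+,w)=\rho(t+,-w)=0\}$$

are linear subspaces. By Lemma 3.2, $L(t)\subset L(t+)$ and $P(t)$ is orthogonal to $L(t)$.

*Step 1: $\dim L(t+)>\dim L(t)$ for $t\in E$.* Take $m^\pm$ as in (5) and set $w=m^+-m^-$. Then $w\notin L(t)$. Lemma 3.2 c) with $v=m^+$ gives $\rho(t+,w)\le\rho(t,w)=0$. With $v=m^-$ it gives $\rho(t+,-w)=0$. So $w\in L(t+)$.

*Step 2: $\dim L(t+)\ge j+1$ for $t\in E^{(j)}$.* For $j=0$ this follows from Step 1. Suppose it holds for $j$, and let $t\in E^{(j+1)}$. Choose $s_i\in E^{(j)}$ increasing strictly to $t$, and $j+1$ orthonormal vectors in each $L(s_i+)$. By Lemma 3.2 a), each of these vectors $w$ satisfies $\rho(t,\pm w)\le2(t-s_i)$. Passing to the limit along a subsequence, we obtain $j+1$ orthonormal vectors in $L(t)$. Step 1 then gives $\dim L(t+)\ge j+2$.

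*Step 3: no exceptional time follows a point of $E^{(n-1)}$.* Let $t\in E^{(n-1)}$, so that $L(t+)=\mathbf R^n$. Let $e_1,\dots,e_n$ be the canonical basis. For any $s>t$ close enough to $t$, there are $\xi_i^\pm\in\mathcal X$ with

$$\|\xi_i^\pm(s)\mp e_i\|+\int_{t_0}^s\|\xi_i^\pm\|\le\frac1{2Cn}.$$

For small $a\in\mathbf R^n$ apply Lemma 3.1, giving $\xi_i^\pm$ the weight $a_i^\pm$. The map $\Psi(a)=x_\theta(s)-z(s)$ is continuous and satisfies $\|\Psi(a)-a\|\le\|a\|/2$ on some ball $\|a\|\le r$. If $\|b\|\le r/2$, then $a\mapsto a-\Psi(a)+b$ maps this ball into itself, and Brouwer's theorem gives $a$ with $\Psi(a)=b$.

So $z(s)$ is interior to the set reachable from $(t_0,z(t_0))$ at time $s$. The flow of $x'=f(x,\bar u)$ consists of homeomorphisms, so the same is true for all $s\in\,]t,T]$. For these $s$ the function $V(s,\cdot)$ has a local minimum at $z(s)$, whence $P(s)\subset\{0\}$. By (5), $s\notin E$. This proves (9). The last assertions follow from the observation after Definition 2.2. ■

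## 4. Problems with prescribed exceptional times

We first show that the bound $n$ is attained.

**PROPOSITION 4.1** *Let $E\subset\,]0,T[$ have at most $n$ points. For the system $x'=u\in[0,1]^n$ there are a cubic polynomial $\varphi$ and a piecewise affine optimal trajectory $z$ on $[0,T]$ with $E(z)=E$.*

*Proof.* Let $E=\{t_1,\dots,t_l\}$ and choose $\delta>0$ smaller than all $T-t_i$. Set $g(s)=s(s-\delta)^2$ and $\varphi(x)=\sum g(x_i)$. Let $z_i(t)=\delta(t-t_i)^+/(T-t_i)$ for $i\le l$, and $z_i=0$ for $i>l$. As $\varphi\ge0$ on $\mathbf R^n_+$ and $\varphi(z(T))=0$, the trajectory $z$ is optimal. Proposition 2.1 gives $E(z)\subset E$.

From any point near $(t_i,z(t_i))$ one can steer the coordinates $j\le l$, $j\ne i$, to $\delta$ and keep the others fixed. Hence $W=g(x_i)+\sum_{j>l}g(x_j)$ touches $V$ at $(t_i,z(t_i))$. Its right derivative along $z$ is $\delta^3/(T-t_i)>0$, so $t_i\in E(z)$. ■

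Next we prove that (9) is the only restriction in the Lipschitz case. From now on $k=n-1$, and the state in our examples is written $(x,y)\in\mathbf R^k\times\mathbf R$.

**THEOREM 4.1** *Let $n\ge1$ and let $E\subset\,]0,T[$ satisfy (9). Then there are data satisfying (4), with $U=[0,1]^n$, $f$ bounded and Lipschitz and $\varphi$ locally semiconcave, and a right differentiable optimal trajectory $z$ on $[0,T]$, such that $E(z)=E$.*

*Proof.* The coordinate $y$ will serve both as a clock and as the cost. Each $x_i$ will produce one of the sets

$$A_i=E^{(i-1)}\setminus E^{(i)},\qquad i=1,\dots,k.$$

*Step 1: the data.* The set $A=\bigcup A_i=E\setminus E^{(k)}$ is countable. For $a\in A_i$ put $i(a)=i$, and choose $\varepsilon_a>0$ such that $]a-\varepsilon_a,a[$ misses $A_i$ and $]a-\varepsilon_a,a+\varepsilon_a[\ \subset\ ]0,T[$. Choose $\gamma_a>0$ with $\sum\gamma_a\le1$, and set

$$\zeta_i(y)=\sum_{a\in A_i}\gamma_a(y-a)^+ .$$

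This convex function has slopes in $[0,1]$ and is differentiable exactly outside $A_i$. For $a\in A_i$ let

$$v_a=\zeta_i'(a-),\qquad \ell_a(y)=\zeta_i(a)+v_a(y-a),\qquad r_a(x,y)=\ell_a(y)-x_i .$$

Then $\ell_a\le\zeta_i$, with equality on $[a-\varepsilon_a,a]$. Choose smooth functions $b_a\ge0$, supported in $]a-\varepsilon_a,a+\varepsilon_a[$, with $b_a(a)>0$ and $\sum_a\|b_a\|_{C^2}\le 1/(4T+8)$. For $u\in[0,1]^k$ define

$$\Lambda(x,y,u)=\sum_{a\in A}\Big[b_a'(y)\min\{r_a(x,y)^+,T+1\}+b_a(y)\,(v_a-u_{i(a)})^+\Big].$$

The function $\Lambda$ is Lipschitz and $|\Lambda|\le1/4$. Our control system is

$$x'=\sigma u,\quad y'=\sigma,\qquad \sigma=2\theta+\frac{1-\theta}{1-\Lambda(x,y,u)},\qquad(u,\theta)\in[0,1]^k\times[0,1].$$

Its velocity set is compact and equals

$$\{(\eta,\sigma)\mid 0<\sigma\le2,\ \ 0\le\eta_i\le\sigma,\ \ \sigma\Lambda(x,y,\eta/\sigma)\le\sigma-1\}.$$

It is convex, because $\sigma\Lambda(x,y,\eta/\sigma)$ is the sum of a linear function of $\sigma$ and of the convex functions $b_a(y)(\sigma v_a-\eta_{i(a)})^+$. Consider the cost

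$$\varphi_0(x,y)=y-\sum_{a\in A}b_a(y)\,r_a(x,y)^+ .$$

It is locally semiconcave, since $-b_ar_a^+=\min(0,-b_ar_a)$ and the local $C^2$ norms of the functions $b_ar_a$ are summable.

*Step 2: the value function.* Let $\Omega=\{(x,y)\mid x_i>-1\text{ for all }i\}$. We claim that the value function associated with $\varphi_0$ is

$$V_0(t,x,y)=\varphi_0(x,y)+T-t\qquad\text{on }[0,T]\times\Omega. \tag{10}$$

Trajectories do not leave $\Omega$. The truncation at $T+1$ has no effect there, because $\ell_a\le T$ on the support of $b_a$. Along a trajectory, $\frac d{dt}r_a=\sigma(v_a-u_{i(a)})$, and so

$$b_a(y)\,\frac d{dt}r_a^+\le\sigma\, b_a(y)\,(v_a-u_{i(a)})^+\quad\text{a.e.} \tag{11}$$

The series defining $\varphi_0$ may be differentiated term by term, the Lipschitz constants being summable. We obtain

$$\frac d{dt}\varphi_0\ge\sigma(1-\Lambda)\ge1, \tag{12}$$

which proves the inequality $\ge$ in (10).

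For the converse, introduce

$$\mathcal U(x,y)=\{u\in[0,1]^k\mid b_a(y)\,r_a(x,y)\,(v_a-u_{i(a)})\ge0\ \text{ for all }a\in A\}.$$

This map has closed graph and convex values. Let us check that the values are nonempty. Only indices with $b_a(y)>0$ matter. They impose $u_{i(a)}\ge v_a$ when $r_a<0$, and $u_{i(a)}\le v_a$ when $r_a>0$. So it suffices to show that $v_a\le v_{\tilde a}$ whenever $a,\tilde a\in A_i$, $b_a(y)>0$ and $r_a<0<r_{\tilde a}$.

Suppose instead that $v_a>v_{\tilde a}$. Then $\ell_a-\ell_{\tilde a}$ is increasing. It is nonnegative at $a-\varepsilon_a$, where $\ell_a=\zeta_i$. Since $y>a-\varepsilon_a$, we get $r_a>r_{\tilde a}$, a contradiction.

A bounded upper semicontinuous inclusion with nonempty convex compact values has global solutions (Aubin and Cellina, 1984). Solve $dx/dy\in\mathcal U(x,y)$ from a given point of $\Omega$, put $u=dx/dy$, and make the bi-Lipschitz change of variable $dt/dy=1-\Lambda(x,y,u)$. This yields a trajectory with $\theta=0$ and $u\in\mathcal U(x,y)$ a.e.

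For this trajectory (11) is an equality. This is clear where $b_a=0$, and it follows from the definition of $\mathcal U$ where $b_a>0$ and $r_a\neq0$. At almost every time at which $r_a=0$, the derivatives of $r_a$ and $r_a^+$ vanish, so both sides of (11) are zero. Hence equalities hold in (12), and (10) is proved.

*Step 3: the trajectory.* Let $z^0(t)=(\zeta(t),t)$. Along it $r_a\le0$, and $\zeta_{i(a)}'(t)\ge v_a$ whenever $b_a(t)>0$. Thus $\Lambda(z^0(t),\zeta'(t))=0$ a.e., and $z^0$ is a trajectory with control $(\zeta',0)$. It is optimal for $\varphi_0$, since $V_0(t,z^0(t))=T$.

For $a\in A$, by (10) the function

$$W_a(t,x,y)=y+T-t-b_a(y)\,r_a(x,y)$$

touches $V_0$ at $(a,z^0(a))$. Its right derivative along $z^0$ at $a$ equals

$$b_a(a)\big(\zeta_{i(a)}'(a+)-v_a\big)=b_a(a)\gamma_a>0 .$$

As $z^0$ is differentiable outside $A$, Proposition 2.1 and Remark 2.1 give $E(z^0)=A$. If $E^{(k)}=\emptyset$, we are done.

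*Step 4: the last point.* Otherwise $E=A\cup\{t^*\}$ with $t^*=\max E\notin A$. Take $\varphi=\min(\varphi_0,T)$, so that $V=\min(V_0,T)$. Let $z=z^0$ on $[0,t^*]$, and continue with the velocity $(0,2)$. Since $V_0\ge T$ along $z$, this trajectory is optimal. For $a\in A$ the function $W_a$ still touches $V$ at $(a,z(a))$. The function $y+T-t$ touches $V$ at $(t^*,z(t^*))$ and has right derivative $1$ along $z$ there. Finally, $z$ is differentiable outside $E$. Hence $E(z)=E$. ■

**REMARK 4.1** The right endpoints of the bounded gaps of a Cantor set form a set with $E^{(1)}=\emptyset$. So already in the plane the closure of $E(z)$ may have positive measure.

One might still hope that at least one optimal trajectory from each point is a contingent solution. This fails for a linear problem with a fuel cost.

**THEOREM 4.2** *For every $n\ge2$ there are a linear system in $\mathbf R^n$ whose control set is a polytope, a horizon $T$ and a quadratic polynomial $\varphi$, such that every optimal trajectory with $z(0)=0$ is piecewise smooth and has exactly $n-1$ exceptional times. There is no contingent solution for $G$ on $[0,T]$ starting at the origin.*

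*Proof.* Let $T=n+1$. For $i=1,\dots,k$ put $\mu_i=i+1$ and define $\lambda_i$ by $2\lambda_ie^{-\mu_i}(1-e^{-\mu_i})=1$. Consider

$$x_i'=-x_i+u_i,\qquad y'=\sum_iw_i,\qquad|u_i|\le w_i\le1,\qquad\varphi(x,y)=y-\sum_i\lambda_ix_i^2 .$$

Start at the origin. If $\int_0^Tw_i=\mu$, then

$$|x_i(T)|\le\int_0^Te^{s-T}w_i(s)\,ds\le1-e^{-\mu}.$$

Equality holds throughout exactly when $w_i$ is the indicator function of $[T-\mu,T]$ and $u_i=\epsilon_iw_i$ with a constant sign $\epsilon_i$.

It remains to minimize $\chi_i(\mu)=\mu-\lambda_i(1-e^{-\mu})^2$ on $[0,T]$. Its derivative has two zeros, the larger being $\mu_i$, and is negative only between them. Moreover $\chi_i(\mu_i)=\mu_i-(e^{\mu_i}-1)/2<0=\chi_i(0)$. So $\mu_i$ is the only minimizer. There are thus $2^k$ optimal trajectories, indexed by the signs $\epsilon_i$. Each is smooth except at the $k$ times $t_i=T-\mu_i$, where its velocity jumps by $(\epsilon_ie_i,1)$.

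Fix such a trajectory $z$ and an index $i$. Let $W(t,x,y)$ be the cost obtained from $(t,x,y)$ by using $(u_i,w_i)=(-\epsilon_i,1)$ on all of $[t,T]$, and the control of $z$ in the other components. The function $W$ is smooth near $(t_i,z(t_i))$. It touches $V$ at this point, because reversing $\epsilon_i$ gives another optimal trajectory. There we have

$$\frac{\partial W}{\partial y}=1,\qquad\frac{\partial W}{\partial x_i}=2\lambda_i\epsilon_i(1-e^{-\mu_i})e^{-\mu_i}=\epsilon_i .$$

By Proposition 2.1 the left derivative of $W$ along $z$ at $t_i$ is $0$, so its right derivative is $2$. Thus $E(z)=\{t_1,\dots,t_k\}$.

A contingent solution satisfies $x'\in G(t,x)$ almost everywhere. For these smooth data it is therefore optimal, by Theorem 4.3 of Frankowska (2005) or by Theorem 5.1 below. Hence none starts at the origin. ■

## 5. Arbitrary convex syntheses

We now ask whether another convex feedback map can do better than $G$. We compare maps that give optimal motions when implemented by sampling, in the manner of Krasovskii and Subbotin (1988) and Clarke, Ledyaev, Sontag and Subbotin (1997). No continuity or measurability is required of them.

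**DEFINITION 5.1** *A trajectory $x$ on $[\tau_0,\tau_1]\subset\,]0,T[$ is* $\Gamma$-sampled with step $h$ *if there are a partition $\tau_0=s_0<\dots<s_N=\tau_1$ of mesh at most $h$ and points $u_i\in U$ such that, for all $i<N$,*

$$x'=f(x,u_i)\ \text{ on }\ ]s_i,s_{i+1}[,\qquad f(x(s_i),u_i)\in\Gamma(s_i,x(s_i)).$$

*The map $\Gamma$ is* consistent *if, on every such interval, $V$ is constant along each uniform limit of $\Gamma$-sampled trajectories whose steps tend to zero.*

One exceptional time can be saved. Define

$$G^*(t,x)=\begin{cases}F(x)&\text{if }0\in\partial_+V(t,x),\\ G(t,x)&\text{otherwise.}\end{cases}$$

**THEOREM 5.1** *Assume (4) and that $V$ is locally semiconcave on $[0,T]\times\mathbf R^n$. Then $G$ and $G^*$ are consistent convex feedback maps, and a trajectory is optimal if and only if $z'(t)\in G^*(t,z(t))$ a.e. If moreover $f$ is differentiable with respect to $x$, then $\operatorname{card}E_{G^*}(z)\le n-1$ for every optimal $z$.*

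*Proof.* The values of $G$ and $G^*$ are clearly convex. The superdifferentials of $V$ are nonempty, so $G\subset G^*\subset\hat G$. That is, each $v\in G^*(t,x)$ satisfies $p_t+\langle p_x,v\rangle=0$ for some $(p_t,p_x)\in\partial_+V(t,x)$.

If $z'\in G^*(t,z)$ a.e., the Lipschitz function $V(t,z(t))$ therefore has nonpositive derivative a.e., and $z$ is optimal. The converse follows from Proposition 2.1.

On a sampling interval of length $\delta$ the state moves by $\delta f(x(s_i),u_i)+O(\delta^2)$. By (6), $V$ increases by $o(\delta)$, uniformly on compact sets. Summing over the partition proves consistency.

Finally, let $f$ be differentiable and $z$ optimal. The set $\partial_+\varphi(z(T))$ is nonempty. If it contains a nonzero vector, Theorem 3.1 gives the bound, since $E_{G^*}(z)\subset E(z)$. Otherwise it contains $0$. Fix $t\in\,]t_0,T[$. The control of $z$, applied from a point $(s,x)$ near $(t,z(t))$, leads to an endpoint within $O(|s-t|+\|x-z(t)\|)$ of $z(T)$. Hence $0\in\partial_+V(t,z(t))$, and $E_{G^*}(z)=\emptyset$. ■

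The lower bounds rest on one observation. A convex map that admits two optimal velocities also admits their mean, along which the value may increase.

**LEMMA 5.1** *Assume (4), that $V$ is continuous and that $\Gamma$ is a consistent convex feedback map. Let $u_+,u_-,u_0\in U$ satisfy $f(\cdot,u_+)+f(\cdot,u_-)=2f(\cdot,u_0)$, and let $S\subset\,]0,T[\,\times\mathbf R^n$. Suppose that, from each point of $S$, the trajectory with constant control $u_0$ has its graph in $S$ for a short time, during which $V$ strictly increases along it.*

*Then, for all $c\in V(S)$ outside a nowhere dense subset of $\mathbf R$, there is $(t,x)\in S$ with $V(t,x)=c$ such that $f(x,u_+)\notin\Gamma(t,x)$ or $f(x,u_-)\notin\Gamma(t,x)$.*

*Proof.* Let $Z$ be the set of $c\in V(S)$ for which the conclusion fails. By convexity, $f(x,u_0)\in\Gamma(t,x)$ whenever $(t,x)\in S$ and $V(t,x)\in Z$.

Suppose that $Z$ is dense in an open interval $J$. Start from a point of $S$ at which $V\in Z\cap J$, and apply $u_0$ on an interval $[\tau_0,\tau_1]$ so short that the graph stays in $S$ and $\psi(t)=V(t,x(t))$ increases strictly within $J$. Then $\psi^{-1}(Z)$ contains $\tau_0$ and is dense in $[\tau_0,\tau_1]$. Choosing the sampling times in this set, we see that $x$ itself is $\Gamma$-sampled with arbitrarily small step. As $\psi$ is not constant, this contradicts consistency. ■

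**THEOREM 5.2** *Let $n\ge2$, $k=n-1$, $T=2k$, and consider the problem*

$$x'=u,\quad y'=w,\quad\sum_{i=1}^k|u_i|\le w\le1,\qquad\varphi(x,y)=y+\sum_{i=1}^k\Big[(x_i^2-1)^2-\frac{x_i^2+1}2\Big].$$

*i) No convex feedback map has exactly the optimal trajectories as its contingent solutions.*

*ii) For every consistent convex feedback map $\Gamma$ there is a piecewise affine optimal trajectory $z$ with $\operatorname{card}E_\Gamma(z)\ge n-1$.*

*Proof.* Write $|x|_1=\sum|x_i|$. From the identity

$$(s^2-1)^2-\frac{s^2+1}2+|s|=(|s|-1)^2\Big((|s|+1)^2-\frac12\Big)$$

we get $\varphi\ge y-|x|_1$, with equality when $x\in\{-1,1\}^k$. The function $y-|x|_1$ is nondecreasing along trajectories. So a trajectory is optimal if it keeps $y-|x|_1$ constant and ends with $x\in\{-1,1\}^k$.

For $1\le j\le k$ and $\epsilon\in\{-1,1\}^{j-1}$ let

$$S_{j,\epsilon}=\ ]2j-2,2j-1[\ \times\{(\epsilon,0,\dots,0)\}\times\mathbf R .$$

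From these points there is enough time to bring the remaining $k-j+1$ coordinates to $\pm1$, one after another. Hence $V=y-(j-1)$ on $S_{j,\epsilon}$.

i) Suppose that all optimal trajectories are contingent solutions for $\Gamma$. For any $y$ and any $t\in\,]0,1[$, an optimal trajectory may rest at $(0,y)$ during $[0,t]$ and then leave with either velocity $(\pm e_1,1)$. By convexity $(0,1)\in\Gamma(t,(0,y))$. Now move from the origin with velocity $(0,1)$ until time $1/2$, and then follow an optimal trajectory that has been resting at $(0,1/2)$. This is a contingent solution with cost $1/2$, whereas the optimal cost is $0$.

ii) Apply Lemma 5.1 to each of the finitely many sets $S_{j,\epsilon}$, with $u_\pm=(\pm e_j,1)$ and $u_0=(0,1)$. Choose $c$ outside the resulting nowhere dense sets. We build $z$ from $z(0)=(0,c)$, keeping $y-|x|_1=c$.

Suppose that $x(2j-2)=(\epsilon_1,\dots,\epsilon_{j-1},0,\dots,0)$. On $S_{j,\epsilon}$ the equation $V=c$ determines the state, and this state is $z(2j-2)$. So there are $t_j\in\,]2j-2,2j-1[$ and a sign $\epsilon_j$ with

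$$(\epsilon_je_j,1)\notin\Gamma(t_j,z(2j-2)).$$

Rest until $t_j$, use the control $(\epsilon_je_j,1)$ for one unit of time, and rest again until time $2j$. After $k$ steps we have an optimal trajectory with $t_1,\dots,t_k\in E_\Gamma(z)$. ■

These data satisfy all assumptions of Theorem 5.1, so its bound $n-1$ cannot be lowered by any consistent map. Our last result shows that the differentiability of $f$ cannot be dropped from it, even if $V$ is semiconcave.

**THEOREM 5.3** *There is a problem in $\mathbf R^2$ satisfying (4), with $f$ bounded, Lipschitz and affine in the control and with $V$ semiconcave, which has the following property. For every consistent convex feedback map $\Gamma$ there is a right differentiable optimal trajectory $z$ such that $E_\Gamma(z)$ is infinite.*

*Proof.* For $j\ge1$ let $\alpha_j=2-2^{1-j}$, $\beta_j=(\alpha_j+\alpha_{j+1})/2$ and $I_j=\,]\alpha_j,\beta_j[$. Choose a smooth function $b\ge0$, positive exactly on $\bigcup I_j$, with $|b'|\le1/2$. Let $\kappa=\tanh$, $T=3$, and consider

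$$x'=u,\qquad y'=\frac{1+b(y)\kappa'(x)\,w}{1-b'(y)\kappa(|x|)},\qquad|u|\le w\le1,\qquad\varphi(x,y)=y-b(y)\kappa(|x|).$$

Along every trajectory,

$$\frac d{dt}\varphi=1+b(y)\kappa'(x)\Big(w-\frac d{dt}|x|\Big)\ge1\quad\text{a.e.}, \tag{13}$$

with equality for the control $(0,0)$. Hence $V=\varphi+T-t$. This function is semiconcave, since $\varphi$ is the minimum of $y\pm b(y)\kappa(x)$.

Apply Lemma 5.1 to $S_j=\,]0,T[\,\times\{0\}\times I_j$, with $u_\pm=(\pm1,1)$ and $u_0=(0,1)$. Its hypothesis holds by (13). By Baire's theorem there is $y_0\in\,]0,1[$ such that $c=y_0+T$ avoids all the resulting nowhere dense sets. Note that $c\in V(S_j)$ for every $j$. We obtain points $y_j\in I_j$, times $t_j=y_j-y_0$ and signs $\epsilon_j$ such that

$$f\big((0,y_j),(\epsilon_j,1)\big)\notin\Gamma\big(t_j,(0,y_j)\big). \tag{14}$$

Put $\delta_j=\beta_j-y_j$. Then $\beta_j+\delta_j<\alpha_{j+1}$, so $t_j+2\delta_j<t_{j+1}$. Let $z$ start from $(0,y_0)$ at time $0$, with the control

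$$(\epsilon_j,1)\ \text{ on }[t_j,t_j+\delta_j[,\qquad(-\epsilon_j,1)\ \text{ on }[t_j+\delta_j,t_j+2\delta_j[,\qquad(0,0)\ \text{ elsewhere}.$$

We claim that $\varphi(z(t))=y_0+t$ for all $t$. By (13), this identity persists while the control is $(0,0)$, and also on $[t_j,t_j+\delta_j]$, where $|x|$ grows at unit speed. If it holds up to $t_j+\delta_j$, then $\varphi=\beta_j$ at that time. Since $\varphi(x,\cdot)$ is strictly increasing and $\varphi(x,\beta_j)=\beta_j$, we then have $y=\beta_j$. On $[\beta_j,\alpha_{j+1}]$ both $b$ and $b'$ vanish, so $\varphi=y=y_0+t$ during $[t_j+\delta_j,t_j+2\delta_j]$. The claim follows by induction on $j$ and continuity at $t=2-y_0$.

Therefore $z$ is optimal. As $x(t_j)=0$, we have $z(t_j)=(0,y_j)$, and (14) shows that every $t_j$ belongs to $E_\Gamma(z)$. ■

**REMARK 5.1** The counts in Theorems 5.2 ii) and 5.3 are proved for consistent maps only. For arbitrary convex feedback maps we claim no more than Theorem 5.2 i).
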